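\documentclass[acmsmall,screen,nonacm]{acmart}
\usepackage{amsthm}
\usepackage{mathtools}
\usepackage{xspace}
\newtheorem*{problem}{Problem}

\DeclareMathOperator{\cns}{cons}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\St}{state}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\tcost}{C^{\text{tr}}}
\newcommand{\opcost}{C^{\text{op}}}
\newcommand{\df}[1]{\emph{#1}}
\newcommand{\prob}[1]{\textsc{#1}\xspace}

\begin{document}

\title[Layouts Paid in Advance]{Layouts Paid in Advance: A Short Proof for Layout Selection on
    Graphs of Bounded Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
    A machine learning compiler must decide in which memory layout each operator reads and writes
    its tensors. Mismatches are repaired by conversions, and one conversion serves every consumer
    that wants the same layout. Eisenhofer, Jia, Kroening, and Pupyrev proved that, for non-negative
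    costs and operators of bounded arity, the cheapest choice can be found in time
    $O(|V|\cdot\tw^2\cdot M^{\tw+2}\cdot 4^{M(\tw+1)})$. Here the dataflow graph has $|V|$
    operators, each with at most $M$ layout configurations, and comes with a tree decomposition of
    width $\tw\ge1$.

    This paper gives a short, self-contained proof of their theorem. We let every operator buy in
    advance a set of layouts for its output. What remains is a price on each vertex and a membership
    test on each edge, and a single rule, which deletes a leaf of the decomposition, solves that
    problem. Under the same assumptions, the argument gives the better bound
    $O(|V|\cdot\tw\cdot M^{\tw+1}\cdot 2^{M(\tw+1)})$.
\end{abstract}

\maketitle

\section{Introduction}

The speed of a tensor operator depends on how its operands are arranged in memory. A machine
learning (ML) compiler can give each operator its preferred arrangement, or \emph{layout}, but it
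then pays for converting tensors between operators that disagree. Eisenhofer, Jia, Kroening, and
Pupyrev~\cite{EJKP26} formalized this tradeoff as the \prob{Layout Selection} problem. They showed
that it is NP-hard, and their main algorithmic theorem solves it exactly on dataflow graphs of
bounded treewidth~\cite[Theorem~4]{EJKP26}. That theorem is the subject of this paper.

\subsection{Layout Selection}
\label{sec:example}

What separates \prob{Layout Selection} from a textbook graph labeling problem is that conversions
are shared. Suppose that an operator $s$ emits a matrix at no cost, but only in row-major order
(RM), and that converting it to column-major order (CM) costs~$3$. Two operators, $a$ and $b$,
consume the matrix, each at cost $2$ in RM and at cost $0$ in CM. The best solution converts once
and costs~$3$. If conversions were charged per edge, this solution would appear to cost~$6$, and we
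would wrongly keep both consumers in RM at cost~$4$.

The conversion cost of a tensor thus depends jointly on its producer and all its consumers. These
operators need not fit in one bag of a tree decomposition, even when the graph is a star. The proof
in~\cite[Appendix~B]{EJKP26} overcomes this by sweeping a nice tree decomposition and recording, for
each tensor, the layouts \emph{requested so far}. These sets change during the sweep. They are
initialized at introduce nodes, extended and eventually charged at forget nodes, and merged at join
nodes. An induction over four node types then verifies that each set is complete at the moment it is
charged.

\subsection{Our Contributions}

We record instead the layouts that \emph{will be available}. The producer chooses this set and pays
for it, and each consumer must read from it. Nothing has to check that a purchased layout is ever
used, because an unused purchase cannot lower the cost. The set is therefore an ordinary vertex
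label, with the same meaning in every bag, and classical variable
elimination~\cite{BB72,Dechter99} applies. This has two consequences.

\begin{enumerate}
    \item A complete proof of the treewidth theorem that uses one update rule. It needs no nice
    decomposition, no case analysis by node type, and no invariant about partially collected
    requests. The elimination step is proved as well, so the argument depends on no cited result.

    \item A better running time under the same assumptions (Theorem~\ref{thm:main}). Since sets are
    never merged, the factor $4^{M(\tw+1)}$ drops to $2^{M(\tw+1)}$.
\end{enumerate}

Paying for a resource before assigning its users is an old idea from facility
location~\cite{Balinski65}. It also underlies the \prob{MaxSAT} encoding that Eisenhofer et al.\ give
for general graphs~\cite[Section~3.2.2]{EJKP26}. Our contribution is to observe that it removes the
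bookkeeping from their treewidth theorem; Section~\ref{sec:related} discusses these connections.

\section{A Mathematical Formulation of Layout Selection}
\label{sec:formulation}

We use the model of~\cite{EJKP26}, indexing each tensor by the operator that produces it.

\paragraph{Dataflow graphs and layouts.}
A \df{dataflow graph} is a directed acyclic multigraph $G=(V,E)$ whose vertices are \df{operators}.
Operator $u$ produces one tensor, which has a finite non-empty set $L(u)$ of \df{layouts}. There is
an edge $e=(u,v)$ for each argument position in which $v$ reads that tensor. As in~\cite{EJKP26},
the number of edges entering an operator is bounded by a constant~$\Delta$.

\paragraph{Configurations.}
A \df{configuration} $c_v$ of operator $v$ consists of an output layout $c_v[\out]\in L(v)$ and an
input layout $c_v[e]\in L(u)$ for each incoming edge $e=(u,v)$. Let $\St(v)$ be the set of all
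configurations of $v$, let $M$ be an upper bound on $|\St(v)|$ for all $v$, and let
$\lambda=\max_v|L(v)|$. A configuration includes the output layout, so $\lambda\le M$.

\paragraph{Operator and conversion costs.}
Running $v$ in configuration $c_v$ has \df{operator cost}
$\opcost_v(c_v)\in\mathbb{R}_{\ge0}\cup\{\infty\}$, where $\infty$ marks an unsupported
configuration. Converting the output of $v$ from layout $\ell$ to layout $\ell'$ has \df{transpose
    cost} $\tcost_v(\ell,\ell')\in\mathbb{R}_{\ge0}$, which is zero if $\ell=\ell'$. The \df{price} of
running $v$ and providing its output in every layout of a set $S\subseteq L(v)$ is
\[
p_v(c_v,S)\;=\;\opcost_v(c_v)+\sum_{\ell\in S}\tcost_v\bigl(c_v[\out],\ell\bigr).
\]

\paragraph{The layout selection problem.}
A \df{layout assignment} $c=(c_v)_{v\in V}$ gives every operator a configuration. It reads the
output of $u$ in the layouts $\cns_c(u)=\{\,c_v[e]\mid e=(u,v)\in E\,\}$.

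\begin{problem}[\prob{Layout Selection}]
    For a dataflow graph with layouts and costs as above, compute a layout assignment $c$ that
    minimizes
    \[
    \cost(c)\;=\;\sum_{v\in V}p_v\bigl(c_v,\cns_c(v)\bigr).
    \]
\end{problem}

Expanding the prices gives exactly the objective of~\cite{EJKP26}: all operator costs, plus one
transpose cost for each tensor and each distinct layout in which it is read. In running times, we
count an addition or comparison of costs, an operation on table indices, and a memory access as one
step each.

\section{Treewidth-based Exact Algorithm}
\label{sec:treewidth}

\paragraph{Treewidth.}
A \df{tree decomposition} of $G$, with edge directions ignored, is a tree $T$ whose nodes $i$ carry
\df{bags} $X_i\subseteq V$ with the following properties:
\begin{enumerate}
    \item[(T1)] each operator lies in some bag;
    \item[(T2)] the two ends of each edge lie together in some bag;
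    \item[(T3)] the nodes whose bags contain a given operator are connected in $T$.
\end{enumerate}
Its \df{width} is one less than the size of its largest bag. Merging redundant bags, in time linear
in the size of the decomposition, leaves at most $|V|+1$ nodes and does not increase the width.
Appendix~\ref{app:small} recalls this standard step.

\begin{theorem}
    \label{thm:main}
    Consider an instance of \prob{Layout Selection} as in Section~\ref{sec:formulation}, so that
    costs are non-negative and $\Delta$ is constant, together with a tree decomposition of width at
    most $\tw$, where $\tw\ge1$. Once the decomposition has been read, in linear time, an optimal
    layout assignment can be computed in time
    \[
    O\bigl(|V|\cdot\tw\cdot(M\,2^{\lambda})^{\tw+1}\bigr).
    \]
\end{theorem}

Since $\lambda\le M$, this is within the bound $O(|V|\cdot\tw^2\cdot M^{\tw+2}\cdot4^{M(\tw+1)})$
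of~\cite[Theorem~4]{EJKP26}. Fixed-parameter tractability in $(\tw,M)$, with linear dependence on
$|V|$, follows. The time for reading the decomposition matters only if it has needlessly many nodes;
our bound absorbs it for any decomposition with $O(\tw\cdot|V|)$ nodes.

\paragraph{The algorithm.}
Each operator chooses a configuration and a set of layouts to buy. Each bag gets a table that prices
these choices and rejects those in which a consumer reads a layout that was not bought. We fold leaf
tables into their neighbors until a single table remains.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    A \df{label} of operator $v$ is a pair $(c_v,S_v)$ with $c_v\in\St(v)$ and $S_v\subseteq L(v)$.
    An edge $e=(u,v)$ is \df{served} if $c_v[e]\in S_u$, a condition on the labels of its two ends
    only. For a labeling $(c,S)$ of $V$, put
    \[
    \Phi(c,S)=
    \begin{cases}
        \sum_{v\in V}p_v(c_v,S_v) & \text{if every edge is served,}\\
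        \infty & \text{otherwise.}
    \end{cases}
    \]
    Fix $c$. Every edge is served if and only if $S_u\supseteq\cns_c(u)$ for all $u$. Transpose costs
    are non-negative, so taking $S_u=\cns_c(u)$ for all $u$ is a cheapest such choice. Hence
    \begin{equation}
        \label{eq:prepay}
        \min_S\Phi(c,S)=\cost(c),
    \end{equation}
    and it suffices to find a labeling that minimizes $\Phi$ and to discard its sets.

    \paragraph{DP tables.}
    Assume that $T$ has at most $|V|+1$ nodes. By (T1), we can assign each operator to one node whose
    bag contains it. For a node $i$ and a labeling $y$ of $X_i$, let $F_i(y)=\infty$ if some edge with
    both ends in $X_i$ is not served. Otherwise, let $F_i(y)$ be the total price of the operators
    assigned to $i$. Each price is counted once, and by (T2) each edge is tested at least once. So
    every labeling $x$ of $V$ satisfies
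    \begin{equation}
        \label{eq:sum}
        \Phi(x)=\sum_{i\in V(T)}F_i(x|_{X_i}).
    \end{equation}

    \paragraph{Inductive computation.}
    While $T$ has more than one node, take a leaf $i$ with neighbor $j$, and let $Z=X_i\cap X_j$. For
    each labeling $z$ of $Z$, compute
    \[
    m(z)=\min\{\,F_i(y)\mid y\text{ is a labeling of }X_i\text{ with }y|_Z=z\,\}
    \]
    and store a minimizing $y$. Add $m(y'|_Z)$ to each entry $F_j(y')$, and delete node $i$ with its
    table. When one node remains, label its bag according to a smallest entry of its table. Then go
    through the deletions in reverse order, each time extending the labeling by the stored minimizer.

    \paragraph{Correctness.}
    Deleting a leaf preserves (T3). Thus, when $i$ is deleted, the operators of $X_i\setminus Z$ lie in
    no other remaining bag, and $F_i$ is the only table that depends on their labels. Minimizing the
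    sum of the tables over these labels replaces $F_i$ by $m$ and leaves the other terms alone. The
    result is exactly the sum of the tables after the step. So the step preserves the minimum of the
    sum, and the stored $y$ extends any minimizer of the new sum to a minimizer of the old one. The
    final labeling therefore minimizes~\eqref{eq:sum}.

    \paragraph{Runtime.}
    An operator has at most $D=M2^\lambda$ labels, so all prices can be computed in time
    $O(|V|\lambda D)=O(|V|D^2)$. A table has at most $D^{\tw+1}$ entries. Initializing an entry
    involves at most $\tw+1$ prices and $\Delta(\tw+1)$ edges. A deletion scans two tables and spends
    $O(\tw)$ time per entry. There are $O(|V|)$ tables and deletions, so the total time is
    $O(|V|\cdot\tw\cdot D^{\tw+1})$.
\end{proof}

For the example of Section~\ref{sec:example}, take the bags $\{s,a\}$ and $\{s,b\}$, and assign $s$
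to the second. Deleting the first bag gives $m=0$ if $\mathrm{CM}\in S_s$, $m=2$ if
$S_s=\{\mathrm{RM}\}$, and $m=\infty$ if $S_s=\emptyset$. In the remaining table, the best entry with
$S_s=\{\mathrm{RM}\}$ is $0+2+2=4$, and the best entry with $\mathrm{CM}\in S_s$ is $3+0+0=3$. The
conversion is charged once because it belongs to the price of~$s$.

\section{Related Work}
\label{sec:related}

\paragraph{Exact algorithms for layout selection.}
The model and the theorem reproved here are due to Eisenhofer et al.~\cite{EJKP26}. Their tables,
like ours, are indexed by a configuration and a set of layouts for each operator in a bag. The
difference is what the set means. Theirs describes one subtree, so a join must combine pairs of
sets, which gives four possibilities per layout. Ours is common to all bags containing the operator,
which gives two. (Writing $\lambda$ instead of $M$ in the exponent is possible in their analysis
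too.) In exchange, identity~\eqref{eq:prepay} uses the non-negativity of transpose costs. This is
part of their problem definition, although their dynamic program does not rely on it.

The closest precedent for our labels is their \prob{MaxSAT} encoding. It has a Boolean variable for
each tensor and layout, and hard clauses set this variable whenever a consumer reads that layout. Our
set $S_v$ collects these variables for one tensor and attaches them to its producer. They offer the
encoding as an alternative to tree decompositions and do not use it in the treewidth proof.

\paragraph{Other formal approaches in ML compilers.}
Anderson and Gregg~\cite{AG18} select primitives and layouts by partitioned Boolean quadratic
programming, that is, by minimizing a sum of vertex and edge costs. Their model charges conversions
per edge. Identity~\eqref{eq:prepay} puts shared conversions into the same form, on the same graph,
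at the expense of larger label sets. Sharing also arises in the multi-GPU planner of Ding et
al.~\cite{Ding26}, which cuts the graph at tensors with several consumers and gives up global
optimality.

\paragraph{Shared costs and variable elimination.}
Facility location formulations pay once to open a facility and let clients use only open
ones~\cite{Balinski65}. Label costs in computer vision likewise charge for the set of labels that a
solution uses~\cite{DOIB12}. The leaf deletion rule is nonserial dynamic programming~\cite{BB72},
also known as bucket elimination~\cite{Dechter99}, and we claim no novelty for it. Koster, van Hoesel,
and Kolen~\cite{KHK02} use tree decompositions in this way for partial constraint satisfaction
problems. Cai and Goharshady~\cite{CG26} treat several compiler optimizations as such problems over
control-flow graphs.

\section{Conclusions}

The treewidth theorem for \prob{Layout Selection} rests on two facts. With non-negative transpose
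costs, a producer may be allowed to buy more layouts than its consumers need, and this makes the
objective local. A variable that occurs in only one table can be minimized out of that table.
Together they prove the theorem of Eisenhofer et al.\ with a smaller exponential factor.

\paragraph{Future directions.}
Our improvement concerns worst-case time, and we have not implemented the algorithm. Its tables are
still exponential in $\lambda(\tw+1)$, so it need not lift the memory limits reported
in~\cite{EJKP26}. It would be useful to measure this on compiler workloads, and to try existing
solvers for vertex and edge costs directly on~$\Phi$.

\appendix
\section{Details on Merging Redundant Bags}
\label{app:small}

Root $T$ anywhere, and call a non-root node \df{redundant} if its bag is contained in the bag of its
parent. Marking each bag in turn and scanning the bags of its children finds all redundant nodes in
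linear time. Contract the edge from every redundant node to its parent, and keep the topmost bag of
each contracted group. This bag contains all other bags of its group, so (T1)--(T3) still hold and
the width does not grow. A non-root node that is not redundant contains an operator missing from its
parent. By (T3), it is the unique topmost node containing that operator. Hence at most $|V|$ nodes
remain besides the root.

\end{document}
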